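# Generalized Monotonicity of a Separable Product of Operators: A Proof by Subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Crouzeix and Hassouni on separable products of multivalued operators with nonempty values on convex sets. The theorem characterizes the quasimonotone products by the monotonicity indices of their factors, shows that they are pseudomonotone, and computes their index. We assume only that no factor has index $+\infty$, which holds if each factor is nonnull at some interior point of its domain. We also determine what remains true without this assumption. The proof uses a finite subdivision of a segment and the convexity of the region bounded by a hyperbola.

**Mathematics Subject Classifications (2020).** 47H04, 47H05, 90C26.

**Key words:** quasimonotone operator, pseudomonotone operator, separable product, monotonicity index.

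## 1. Introduction

Throughout, an *operator* $T$ assigns a nonempty set $T(x)\subset E'$ to each point $x$ of a nonempty convex set $C\subset E$, where $E$ and $E'$ are paired real linear spaces. No topology is involved. Put

$$R(T)=\bigl\{(\langle x^*,y-x\rangle,\ \langle y^*,x-y\rangle):\ x,y\in C,\ x^*\in T(x),\ y^*\in T(y)\bigr\}.$$

This subset of $\mathbb R^2$ contains the origin and is invariant under exchange of the coordinates. The usual definitions read as follows: $T$ is

- *monotone* if $a+b\le 0$ for all $(a,b)\in R(T)$;
- *pseudomonotone* if $b<0$ for all $(a,b)\in R(T)$ with $a>0$;
- *quasimonotone* if $b\le 0$ for all $(a,b)\in R(T)$ with $a>0$.

Each property implies the next. Given operators $F_1,\dots,F_p$ on $C_1,\dots,C_p$, their *separable product* is the operator

$$F(x_1,\dots,x_p)=F_1(x_1)\times\dots\times F_p(x_p)$$

on $C_1\times\dots\times C_p$. The pairing on the product is the sum of the pairings, so

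$$R(F)=R(F_1)+\dots+R(F_p).\tag{1.1}$$

The question is when $F$ is quasimonotone.

The analogous question for sums of functions was answered by Debreu and Koopmans [5] by means of a convexity index. Crouzeix and Lindberg [4] simplified and extended their work, and Ararat, Bilir and Mastrogiacomo [1] studied it in topological vector spaces. Crouzeix and Hassouni introduced the monotonicity index and treated continuous single-valued operators in finite dimension [2], then multivalued operators in arbitrary linear spaces [3]. Our subject is the main result of the latter paper, [3, Theorem 5.2].

The only earlier proof of this result known to us is the original one. For necessity, it shows that the factors are pseudomonotone, reduces to positive functions of one variable, establishes two one-sided semicontinuity properties, and applies Dini's monotonicity theorem. For the index of the product, it integrates the factors along lines and appeals to the theory of convexity indices and to an argument from [2].

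We replace all these steps by one inclusion. To each operator we attach a set $\Lambda(T)$ of real numbers which encodes its index, and we prove that

$$\Lambda(F_1)+\dots+\Lambda(F_p)\subset\Lambda(F).$$

This gives the necessary condition and one half of the index formula. The rest follows from the convexity of a plane set. No result from the literature is used.

Several ideas are borrowed. The set $\Lambda(T)$ expresses the comparison with the operators $t\mapsto 1/(kt)$ made in [3], which has an antecedent in the logarithmic separation of graphs in [5]. Proposition 3.1 below is a form of [3, Theorem 3.1], proved again here. Cutting a segment into finitely many pieces and selecting one is the device behind Lévy's universal chord theorem [6], and an equal subdivision is used in [3, Proposition 4.4] to obtain semicontinuity. What we add is a subdivision in geometric progression, with the same ratio for all factors. It makes the selected pieces fit together exactly, so that no regularity has to be proved.

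Section 2 recalls the index, and Section 3 relates it to $\Lambda(T)$. The inclusion is proved for two factors in Section 4. Section 5 contains the main theorem and a discussion of its hypothesis.

## 2. The Monotonicity Index

In our notation, the *monotonicity index* of [3, Section 3] is $m(T)=-\infty$ if $T$ is not pseudomonotone, and otherwise

$$m(T)=\inf\Bigl\{\frac1a+\frac1b:\ (a,b)\in R(T),\ a>0\Bigr\},\tag{2.1}$$

with $\inf\emptyset=+\infty$. We write

$$\rho(T)=\frac1{m(T)},\qquad\text{where}\quad \frac10=+\infty,\quad \frac1{\pm\infty}=0 .$$

By the symmetry of $R(T)$, monotonicity need only be tested on pairs with $a>0$. For such a pair, $a+b\le0$ holds exactly when $b<0$ and $1/a+1/b\ge0$. Thus *$T$ is monotone if and only if $m(T)\ge0$.*

We call $T$ *nontrivial* if some $(a,b)\in R(T)$ has $a>0$, or equivalently if $m(T)<+\infty$. This is the case when $T(x)$ contains some $x^*\ne0$ at a point $x$ of the algebraic interior of $C$. Indeed, as in [3], $x^*\neq0$ provides $d$ with $\langle x^*,d\rangle>0$, and we take $y=x+sd\in C$ with $s>0$.

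## 3. Comparison with a Hyperbola

For points of $\mathbb R^2$, the signs $\ge$ and $>$ mean that the inequality holds in both coordinates. Define

$$\gamma(q)=\Bigl(1-q,\ 1-\frac1q\Bigr),\qquad q>0,$$

and

$$\Lambda(T)=\{\lambda\in\mathbb R:\ z>\lambda\gamma(q)\ \text{ for some } z\in R(T) \text{ and some } q>0\}.$$

The inequality $z>\lambda\gamma(q)$ persists under small changes of $q$, and exchanging its coordinates replaces $q$ by $1/q$. In this definition we may therefore require $q<1$ or, if we prefer, $q>1$.

**PROPOSITION 3.1.** *We have $0\in\Lambda(T)$ if and only if $T$ is not quasimonotone. For $\lambda\ne0$, we have $\lambda\in\Lambda(T)$ if and only if $m(T)<1/\lambda$.*

*Proof.* The first assertion is the definition of quasimonotonicity. For the second, put $k=1/\lambda$ and restrict $q$ to the side of $1$ on which $\lambda(1-q)>0$. Then $s=k/(1-q)$ ranges over all numbers greater than $\max(0,k)$, and

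$$\lambda\gamma(q)=\Bigl(\frac1s,\ -\frac1{s-k}\Bigr).$$

So $(a,b)>\lambda\gamma(q)$ means that $a>0$, that $s>1/a$, and that either $b\ge0$ or $s<k-1/b$. An admissible $s$ with these properties exists exactly when $a>0$ and either $b\ge0$ or $1/a+1/b<k$. Some point of $R(T)$ satisfies this last condition exactly when $m(T)<k$. □

For a nontrivial operator $T$, this gives two possibilities:

$$T\text{ monotone:}\qquad 0<\rho(T)\le+\infty,\qquad \Lambda(T)=(0,\rho(T));\tag{3.1}$$

$$T\text{ not monotone:}\qquad -\infty<\rho(T)\le0,\qquad \Lambda(T)\setminus\{0\}=(-\infty,\rho(T))\cup(0,+\infty).\tag{3.2}$$

The curve $\gamma$ is the boundary of the convex set

$$P=\{(a,b):\ a<1,\ b<1,\ (1-a)(1-b)\ge1\}.$$

The interior $P^\circ$ is obtained by making the last inequality strict.

**PROPOSITION 3.2.** *Let $\lambda>0$.*

(i) *$\lambda\notin\Lambda(T)$ if and only if $z\in\lambda P$ for all $z\in R(T)$.*

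(ii) *$-\lambda\notin\Lambda(T)$ if and only if $-z\notin\lambda P^\circ$ for all $z\in R(T)$.*

*Proof.* The inequality $(a,b)>\gamma(q)$ reads $1-a<q$, $1-b<1/q$. It has a solution $q>0$ exactly when $(a,b)\notin P$. Likewise, $(a,b)<\gamma(q)$ has a solution exactly when $(a,b)\in P^\circ$. Apply the first fact to $z/\lambda$ and the second to $-z/\lambda$. □

Since $P$ is convex and contains the origin, for $\alpha,\beta>0$ we have

$$\alpha P+\beta P=(\alpha+\beta)P,\qquad \alpha P+\beta P^\circ\subset(\alpha+\beta)P^\circ,\qquad \alpha P\subset\beta P\ \text{ if }\alpha\le\beta.\tag{3.3}$$

## 4. The Case of Two Factors

Membership in $\Lambda(T)$ involves a value of $q$ that depends on the operator. The next proposition shows that, with one of the two inequalities made weak, every $q$ just below $1$ will do.

**PROPOSITION 4.1.** *Let $\lambda\in\Lambda(T)$. For every $q<1$ close enough to $1$, there is $z\in R(T)$ with $z\ge\lambda\gamma(q)$. The inequality can be made strict in one coordinate, and this coordinate may be prescribed.*

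*Proof.* There are $x,y\in C$, $x^*\in T(x)$, $y^*\in T(y)$ and numbers $0<r_1<r_2<1$ such that

$$(\langle x^*,y-x\rangle,\ \langle y^*,x-y\rangle)>\lambda\gamma(r)\qquad\text{for all } r\in(r_1,r_2).\tag{4.1}$$

Let $r_1/r_2<q<1$, and let $n\ge1$ be the least integer with $q^n<r_2$. Then $q^n\ge qr_2>r_1$, so (4.1) holds for $r=q^n$.

Subdivide the segment from $x$ to $y$ by the points

$$x_j=x+(1-q^j)v,\qquad j=0,\dots,n,\qquad\text{where } v=\frac{y-x}{1-q^n}.$$

Choose any $x_j^*\in T(x_j)$ with $x_0^*=x^*$ and $x_n^*=y^*$, and set $c_j=q^j\langle x_j^*,v\rangle$. Since $x_l-x_j=(q^j-q^l)v$, we have

$$\langle x_j^*,x_l-x_j\rangle=(1-q^{\,l-j})\,c_j\qquad\text{for all } j,l.\tag{4.2}$$

Hence (4.1), with $r=q^n$, says precisely that

$$c_0>\lambda>c_n .$$

The finite sequence $(c_j)$ must therefore cross the level $\lambda$. There is an index $j$ with $c_j>\lambda\ge c_{j+1}$, and there is also an index $j$ with $c_j\ge\lambda>c_{j+1}$. By (4.2), the points $x_j$ and $x_{j+1}$ give

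$$z=\Bigl((1-q)\,c_j,\ \Bigl(1-\frac1q\Bigr)c_{j+1}\Bigr)\in R(T).$$

For either choice of $j$ we have $z\ge\lambda\gamma(q)$. The inequality is strict in the first coordinate for the first choice, and in the second coordinate for the second choice. □

**THEOREM 4.2.** *If $H$ is the separable product of two operators $F$ and $G$, then*

$$\Lambda(F)+\Lambda(G)\subset\Lambda(H).$$

*Proof.* Let $\lambda\in\Lambda(F)$ and $\mu\in\Lambda(G)$. Take $q<1$ so close to $1$ that Proposition 4.1 applies to both. We obtain $z\in R(F)$ with $z\ge\lambda\gamma(q)$, strictly in the first coordinate, and $w\in R(G)$ with $w\ge\mu\gamma(q)$, strictly in the second. Then $z+w\in R(H)$ and $z+w>(\lambda+\mu)\gamma(q)$. □

## 5. Any Number of Factors

Let $F$ be the separable product of $F_1,\dots,F_p$, with $p\ge2$. By induction, Theorem 4.2 gives

$$\Lambda(F_1)+\dots+\Lambda(F_p)\subset\Lambda(F).\tag{5.1}$$

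We can now prove the theorem of Crouzeix and Hassouni.

**THEOREM 5.1.** *Suppose that every $F_i$ is nontrivial, as is the case if every $F_i$ is nonnull at some interior point of $C_i$. Consider the two conditions:*

(a) *every factor is monotone;*

(b) *exactly one factor is not monotone, and $\displaystyle\sum_{i=1}^p\frac1{m(F_i)}\le0$.*

*Then:*

(i) *If $F$ is quasimonotone, (a) or (b) holds.*

(ii) *Under either (a) or (b), $F$ is pseudomonotone and*

$$\frac1{m(F)}=\sum_{i=1}^p\frac1{m(F_i)}.\tag{5.2}$$

*Proof.* Write $\rho_i=\rho(F_i)$ and $\rho=\rho_1+\dots+\rho_p$. By (3.1) and (3.2), no $\rho_i$ equals $-\infty$ and no $\Lambda(F_i)$ is empty. By (1.1), $R(F)$ contains each $R(F_i)$, so $F$ is nontrivial.

(i) Let $F$ be quasimonotone, so that $0\notin\Lambda(F)$. Suppose that some factor, say $F_1$, is not monotone. Then $\Lambda(F_1)\supset(-\infty,\rho_1)$, and (5.1) forces

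$$\lambda_2+\dots+\lambda_p\le-\rho_1\qquad\text{for all }\lambda_2\in\Lambda(F_2),\ \dots,\ \lambda_p\in\Lambda(F_p).$$

In particular $\Lambda(F_i)$ is bounded above for each $i\ge2$. By (3.2) these factors are monotone, and by (3.1) $\sup\Lambda(F_i)=\rho_i$. Taking suprema gives $\rho\le0$, which is (b).

(ii) *Assume* (a). By (1.1), $F$ is monotone, hence pseudomonotone. By (3.1) and (5.1), $\Lambda(F)\supset(0,\rho)$, so $\rho(F)\ge\rho$. This proves (5.2) if $\rho=+\infty$. Otherwise each $\rho_i$ is a positive real number outside $\Lambda(F_i)$. Proposition 3.2(i) and (3.3) then give

$$R(F)\subset\rho_1P+\dots+\rho_pP=\rho P .$$

Hence $\rho\notin\Lambda(F)$, that is, $\rho(F)\le\rho$.

*Assume* (b), with $F_1$ not monotone. Put $\sigma=\rho_2+\dots+\rho_p$ and $\tau=-\rho_1$, so that $0<\sigma\le\tau<+\infty$ and $\rho=\sigma-\tau$. As above, $R(F_2)+\dots+R(F_p)\subset\sigma P$. Thus every $z\in R(F)$ has the form $z=z_1+w$ with $z_1\in R(F_1)$ and $w\in\sigma P$. Since $-\tau\notin\Lambda(F_1)$ by (3.2), Proposition 3.2(ii) gives $-z_1\notin\tau P^\circ$. In other words,

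$$\text{for each } z\in R(F)\ \text{ there is } w\in\sigma P\ \text{ with }\ w-z\notin\tau P^\circ.\tag{5.3}$$

Suppose that some $z=(a,b)\in R(F)$ has $a>0$ and $b\ge0$. From the definition of $P$, subtracting such a vector moves every point of $\tau P$ into $\tau P^\circ$. As $\sigma P\subset\tau P$, this contradicts (5.3). So $F$ is pseudomonotone.

Finally, $F$ is not monotone because $R(F)\supset R(F_1)$, and (5.1) gives

$$\Lambda(F)\supset(-\infty,-\tau)+(0,\sigma)=(-\infty,\rho).$$

By (3.2), $\rho\le\rho(F)\le0$. If we had $\rho<\rho(F)$, then $\rho$ would be a negative element of $\Lambda(F)$. By Proposition 3.2(ii), some $z\in R(F)$ would satisfy $-z\in(\tau-\sigma)P^\circ$. By (3.3), $w-z\in\tau P^\circ$ for every $w\in\sigma P$, again contradicting (5.3). Hence $\rho(F)=\rho$. □

*Remark 5.2 (the hypothesis).* In [3], each $C_i$ is assumed to have nonempty interior and each $F_i$ to be nonnull. The proofs there use this in the sense that $F_i$ is nonnull on the interior of $C_i$ (see the proof of [3, Proposition 4.2]). Theorem 5.1 contains that statement and requires no interior points.

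A nonzero value on the boundary alone would not suffice. Let $F_1$ be defined on $[0,1]$ by $F_1(t)=\{0\}$ for $t<1$ and $F_1(1)=\{1\}$, and let $F_2(t)=\{t^2\}$ on $\mathbb R$. Then $R(F_1)\subset(-\infty,0]^2$, while $F_2$ is quasimonotone and not pseudomonotone. By (1.1), the product is also quasimonotone and not pseudomonotone, so (i) and (ii) cannot both hold.

*Remark 5.3 (trivial factors).* Suppose now that some factors are trivial. Such a factor satisfies $0\in R(F_i)\subset(-\infty,0]^2$, is monotone, and has $\rho_i=0$. If all factors are trivial, so is $F$, and (a) and the conclusions of (ii) hold.

Otherwise, let $F'$ be the product of the nontrivial factors. By (1.1), $R(F')\subset R(F)$, and every point of $R(F)$ is $\le$ some point of $R(F')$. So each of the three monotonicity properties holds for $F$ exactly when it holds for $F'$. Also $\Lambda(F)=\Lambda(F')$, whence $m(F)=m(F')$ by Proposition 3.1. If $F'$ has at least two factors, Theorem 5.1 applies to it. If it has only one, (i) and (5.2) are immediate from (3.1) and (3.2).

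Consequently, assertion (i) and formula (5.2) in (ii) hold without the nontriviality hypothesis. The pseudomonotonicity in (ii) fails in exactly one situation: there is a single nontrivial factor, and it is not pseudomonotone.
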